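# A Short Proof of the Regret Bounds for Generalized Linear Bandits under Parameter Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faury, Russac, Abeille and Calauzènes (2021) introduced BVD-GLM-UCB, an algorithm for Generalized Linear Bandits (GLBs) whose parameter drifts by at most $B_T$ over $T$ rounds. Their main theorem bounds its regret by $\tilde{\mathcal O}(B_T^{1/3}T^{2/3})$ on orthogonal arm-sets and by $\tilde{\mathcal O}(B_T^{1/5}T^{4/5})$ on general ones. We give a short, self-contained proof of both bounds, for the same algorithm and the same discount factors. A one-line matrix inequality controls both the drift and the non-linearity of the link function. The geometry of the arms only sets the exponent in this inequality, so one argument covers both cases. It needs no truncation window and no trace estimate for the drift, and it saves a factor $\sqrt d$ in the general drift term.

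## 1. Introduction

**GLBs and parameter drift.** In a GLB, the mean reward of an arm is a known increasing function of its inner product with an unknown parameter. When this parameter moves, a natural response is to discount old observations. Faury et al. (2021) observed that the discounted estimator can leave the region where the slope of the link function is under control. They designed a projection that brings it back, and bounded the regret of the resulting algorithm.

**Existing proofs.** Their analysis estimates the effect of the drift twice, once for each geometry of the arm-sets. It then carries each estimate through the non-linearity by a separate computation. Wang et al. (2023, 2026) later found a lighter analysis with a better general rate. It concerns a different projection, however, and does not give the orthogonal rate.

**Scope and contributions.** We provide **(1)** a single argument for both parts of the main theorem of Faury et al. (2021), in which the four estimates just mentioned are replaced by Lemma 1. Section 5 contains the entire proof, including the concentration and potential bounds. The same lemma **(2)** shortens the drift estimate of Wang et al. and removes its dependence on the dimension (Remark 1). Finally, **(3)** we avoid a time-uniform concentration inequality that the original proof uses and that Wu (2026) has since disproved.

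## 2. Preliminaries

We keep the model of Faury et al. (2021). A sequence $\{\theta_\star^t\}_{t\ge1}$ in $\mathbb R^d$ is fixed in advance. At round $t$ the agent picks $x_t$ from an arm-set $\mathcal X_t$ and observes a reward $r_{t+1}$ with
$$\mathbb E[r_{t+1}\mid\mathcal F_t,x_t]=\mu(\langle x_t,\theta_\star^t\rangle),\qquad \mathcal F_t=\sigma(\{x_s,r_{s+1}\}_{s<t}).$$
The function $\mu:\mathbb R\to\mathbb R$ is strictly increasing and continuously differentiable. With $x_\star^t$ a best arm of round $t$, the regret is
$$R_T=\sum_{t=1}^T\big[\mu(\langle x_\star^t,\theta_\star^t\rangle)-\mu(\langle x_t,\theta_\star^t\rangle)\big].$$

**Assumption 1 (Bounded arms and parameters).** Every arm has norm at most $L$, and every $\theta_\star^t$ lies in $\Theta=\{\theta:\|\theta\|\le S\}$.

**Assumption 2 (Bounded rewards).** The rewards lie in $[0,2\sigma]$ almost surely.

**Assumption 3 (Known budget).** The agent knows a number $B_T\ge\sum_{t<T}\|\theta_\star^{t+1}-\theta_\star^t\|$.

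The last assumption is needed only for the faster rate.

**Assumption 4 (Orthogonal arms).** Every arm is a multiple of a vector from one fixed orthonormal basis.

Let $k_\mu$ and $c_\mu>0$ be the maximum and minimum of $\dot\mu$ on $[-LS,LS]$, and let $R_\mu=k_\mu/c_\mu$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_M^2=x^\top Mx$. For $\lambda>0$ and $\gamma\in(0,1)$, define
$$V_t=\sum_{s<t}\gamma^{t-1-s}x_sx_s^\top+\lambda I,\qquad \widetilde V_t=\sum_{s<t}\gamma^{2(t-1-s)}x_sx_s^\top+\lambda I,\qquad \kappa=1+\frac{L^2}{\lambda(1-\gamma)},$$
so that $\lambda I\preceq\widetilde V_t\preceq V_t\preceq\lambda\kappa I$. The map
$$g_t(\theta)=\sum_{s<t}\gamma^{t-1-s}\mu(\langle x_s,\theta\rangle)x_s+\lambda c_\mu\theta$$
is the gradient of a strongly convex function, hence a bijection of $\mathbb R^d$. The discounted quasi-maximum likelihood estimator $\hat\theta_t$ is the solution of
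$$g_t(\hat\theta_t)=\sum_{s<t}\gamma^{t-1-s}r_{s+1}x_s.\tag{1}$$
As in the original theorem, $\tilde{\mathcal O}$ hides logarithmic factors and the dependence on $L,S,\sigma,\lambda$ and $k_\mu$.

## 3. Related work: proofs and limitations

### 3.1 Drifting linear and generalized linear bandits

Optimistic GLB algorithms go back to Filippi et al. (2010). For drifting linear bandits, Cheung et al. (2019) used sliding windows, Russac et al. (2019) discounting, and Zhao et al. (2020) restarts. Each analysis must bound $\|V_t^{-1}A\|$, where $A$ is a partial sum of the design matrix. This norm is at most one for orthogonal arms but not in general, as Touati and Vincent (2020) pointed out. The corrected version of Zhao et al. (2020) shows that it can grow like the square root of the memory length.

Other algorithms now achieve better general rates than BVD-GLM-UCB. Wang et al. (2023, 2026) and Lee and Oh (2026) reach $T^{3/4}$. With heavier meta-algorithms, Wei and Luo (2021) reach $T^{2/3}$ for a fixed arm-set, and Hu et al. (2026) do so for linear rewards and changing arm-sets.

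### 3.2 Toward a shorter proof

**The closest analyses.** The simplest earlier proof of a comparable bound that we know of is that of Wang et al. It relies on projecting in the $V_t^{-1}$ norm, which BVD-GLM-UCB does not do. The three arguments compare as follows.

| | Faury et al. | Wang et al. | This paper |
|---|---|---|---|
| Covers BVD-GLM-UCB | yes | no | yes |
| Orthogonal rate $T^{2/3}$ | separate argument | not obtained | same argument |
| Truncation window | yes | no | no |
| General drift estimate | termwise bound, Cauchy–Schwarz, trace | termwise bound, Cauchy–Schwarz, trace | Lemma 1 |
| Factor $\sqrt d$ in that estimate | yes | yes | no |

**What we borrow.** The Gaussian mixture and the determinant potential follow Abbasi-Yadkori et al. (2011), in the discounted form of Russac et al. (2019). The linearization is due to Filippi et al. (2010). Telescoping the drift comes from Cheung et al. (2019), and Wang et al. (2023) did it without a window. A dimension-free drift term appears in Lee and Oh (2026), for a mirror-descent estimator.

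From Faury et al. (2021) we take the split between learning and tracking, and the comparison point used in Lemma 4. Lemma 1 is elementary, and its use for the non-linearity is implicit in their computations. Our observation is that the same inequality also handles the drift while retaining the discount, and that one exponent then accounts for both geometries.

## 4. Algorithm and regret bound

### 4.1 Algorithm

Given $\delta\in(0,1]$, set
$$m_t=\frac{L^2(1-\gamma^{2t})}{\lambda d(1-\gamma^2)},\qquad \beta_t=\sqrt\lambda\,c_\mu S+\sigma\sqrt{2\log(1/\delta)+d\log(1+m_t)},$$
and let $\mathcal E_t(\theta)=\{\theta':\|g_t(\theta')-g_t(\theta)\|_{\widetilde V_t^{-1}}\le\beta_t\}$. Each round of BVD-GLM-UCB has two steps.

**Step 1.** Compute
$$\theta_t^p\in\operatorname*{argmin}_{\theta\in\mathbb R^d}\Big\{\big\|V_t^{-1}\big(g_t(\theta)-g_t(\hat\theta_t)\big)\big\|\ :\ \Theta\cap\mathcal E_t(\theta)\ne\emptyset\Big\},\tag{P1}$$
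and pick any $\tilde\theta_t\in\Theta\cap\mathcal E_t(\theta_t^p)$.

**Step 2.** Play an arm $x_t\in\mathcal X_t$ that maximizes $\mu(\langle x,\tilde\theta_t\rangle)+b_t(x)$, where $b_t(x)=2R_\mu\beta_t\|x\|_{V_t^{-1}}$.

### 4.2 Regret bound

**Theorem 1.** *Let Assumptions 1–3 hold. Take $q=1/2$, or any $q\in(0,1/2]$ if Assumption 4 also holds. With probability at least $1-T\delta$, BVD-GLM-UCB satisfies*
$$R_T\le 4R_\mu\beta_T\sqrt{(1+L^2/\lambda)\,dT\,\Lambda_T}+4R_\mu k_\mu L\,\frac{\kappa^{2q}}{q(1-\gamma)}\,B_T,\tag{2}$$
*where $\Lambda_T=T\log(1/\gamma)+\log\big(1+\frac{L^2(1-\gamma^T)}{\lambda d(1-\gamma)}\big)$. In particular, whenever the prescribed $\gamma$ lies in $(0,1-1/T]$:*

*(i) under Assumption 4, the choice $\gamma=1-(B_T/(dT))^{2/3}$ gives*
$$R_T=\tilde{\mathcal O}\big(R_\mu d^{2/3}B_T^{1/3}T^{2/3}\big);$$

*(ii) for general arm-sets, the choice $\gamma=1-(B_T/(\sqrt d\,T))^{2/5}$ gives*
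$$R_T=\tilde{\mathcal O}\big(R_\mu d^{9/10}B_T^{1/5}T^{4/5}\big).$$

Parts (i) and (ii) form Theorem 1 of Faury et al. (2021). The condition $\gamma\le1-1/T$ is implicit there, since both rates vanish as $B_T\to0$. For smaller budgets an additive term $\tilde{\mathcal O}(R_\mu d\sqrt T)$ remains, both in (2) and in their finite-time bound.

Running the algorithm with $\delta=\delta'/T$ gives confidence $1-\delta'$ and changes only a logarithm. This is the repair proposed by Wu (2026). Appendix A shows that the rates also hold with probability $1-\delta$ without this rescaling.

## 5. Proof

**One matrix inequality.** The geometry of the arms enters only through the following lemma.

**Lemma 1.** *Let $A$ and $M$ be symmetric, with $0\preceq A\preceq M$, $A\preceq aI$ and $M\succeq\lambda I$. Then $\|M^{-1}A\|\le(a/\lambda)^q$ for $q=1/2$. If $A$ and $M$ are diagonal in a common orthonormal basis, this holds for every $q\in(0,1/2]$.*

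*Proof.* We have
$$A^2\preceq aA\preceq aM\preceq(a/\lambda)M^2.$$
Multiplying by $M^{-1}$ on the left and on the right gives the first claim. In the diagonal case the entries of $M^{-1}A$ also lie in $[0,1]$, and $\min(1,y^{1/2})\le y^q$ for all $y\ge0$. ∎

We apply the lemma to matrices produced by the mean value theorem. For $\theta,\theta'\in\Theta$ and $j<t$, there are slopes $\alpha_s\in[c_\mu,k_\mu]$ such that
$$\sum_{s\le j}\gamma^{t-1-s}\big[\mu(\langle x_s,\theta\rangle)-\mu(\langle x_s,\theta'\rangle)\big]x_s=A(\theta-\theta'),\qquad A=\sum_{s\le j}\gamma^{t-1-s}\alpha_sx_sx_s^\top.\tag{3}$$
Under Assumption 4, all such matrices and $V_t$ are diagonal in the same basis. Lemma 1 is therefore available below with the exponent $q$ of Theorem 1.

**Learning and tracking.** Let $\epsilon_{s+1}=r_{s+1}-\mu(\langle x_s,\theta_\star^s\rangle)$ and $U_t=\sum_{s<t}\gamma^{t-1-s}\epsilon_{s+1}x_s$. By (1),
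$$g_t(\hat\theta_t)-g_t(\theta_\star^t)=\underbrace{U_t-\lambda c_\mu\theta_\star^t}_{N_t}+\underbrace{\sum_{s<t}\gamma^{t-1-s}\big[\mu(\langle x_s,\theta_\star^s\rangle)-\mu(\langle x_s,\theta_\star^t\rangle)\big]x_s}_{Z_t}.\tag{4}$$
The vector $N_t$ carries the noise, and $Z_t$ carries the drift.

**Lemma 2 (Learning).** *For each fixed $t$, the event $E_t=\{\|N_t\|_{\widetilde V_t^{-1}}\le\beta_t\}$ has probability at least $1-\delta$.*

*Proof.* Put $Q_t=\widetilde V_t-\lambda I$. Given $\mathcal F_s$ and $x_s$, the noise $\epsilon_{s+1}$ is centered and lies in an interval of length $2\sigma$. Applying Hoeffding's lemma for $s=t-1,\dots,1$ gives
$$\mathbb E\exp\big(\langle z,U_t\rangle/\sigma-\|z\|_{Q_t}^2/2\big)\le1\qquad\text{for all }z\in\mathbb R^d.$$
For $\ell>0$, averaging over $z\sim\mathcal N(0,I/\ell)$ yields
$$\mathbb E\,Y_t(\ell)\le1,\qquad Y_t(\ell):=\frac{\exp\big(\|U_t\|^2_{(Q_t+\ell I)^{-1}}/(2\sigma^2)\big)}{\sqrt{\det(I+Q_t/\ell)}}.\tag{5}$$
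Since $\operatorname{tr}Q_t\le\lambda dm_t$, the AM–GM inequality gives $\det(I+Q_t/\lambda)\le(1+m_t)^d$. By Markov's inequality for $Y_t(\lambda)$, with probability at least $1-\delta$,
$$\|U_t\|_{\widetilde V_t^{-1}}\le\sigma\sqrt{2\log(1/\delta)+d\log(1+m_t)}.$$
It remains to add $\|\lambda c_\mu\theta_\star^t\|_{\widetilde V_t^{-1}}\le\sqrt\lambda\,c_\mu S$. ∎

**Lemma 3 (Tracking).** *On every trajectory,*
$$\sum_{t=1}^T\|V_t^{-1}Z_t\|\le\frac{k_\mu\kappa^q}{q(1-\gamma)}\,B_T.$$

*Proof.* Telescope each bracket of $Z_t$ along $\theta_\star^s,\theta_\star^{s+1},\dots,\theta_\star^t$. The step from $j$ to $j+1$ occurs exactly for the indices $s\le j$. Hence
$$Z_t=\sum_{j<t}A_{t,j}(\theta_\star^j-\theta_\star^{j+1}),$$
with $A_{t,j}$ as in (3). We have $0\preceq A_{t,j}/k_\mu\preceq V_t$ and $\|A_{t,j}/k_\mu\|\le L^2\gamma^{t-1-j}/(1-\gamma)\le\lambda\kappa\gamma^{t-1-j}$. Lemma 1 gives
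$$\|V_t^{-1}Z_t\|\le k_\mu\kappa^q\sum_{j<t}\gamma^{q(t-1-j)}\|\theta_\star^j-\theta_\star^{j+1}\|.$$
Sum the geometric series over $t$, and use $1-\gamma^q\ge q(1-\gamma)$. ∎

**From the projection to the prediction error.** A second use of Lemma 1 deals with the non-linearity.

**Lemma 4 (Prediction).** *On $E_t$, every $x\in\mathcal X_t$ satisfies*
$$\big|\mu(\langle x,\tilde\theta_t\rangle)-\mu(\langle x,\theta_\star^t\rangle)\big|\le b_t(x)+\tau_t,\qquad \tau_t:=2R_\mu L\kappa^q\|V_t^{-1}Z_t\|.$$

*Proof.* Let $\theta$ solve $g_t(\theta)=g_t(\theta_\star^t)+N_t$. On $E_t$ we have $\theta_\star^t\in\Theta\cap\mathcal E_t(\theta)$, so $\theta$ is feasible for (P1). By (4) its objective value is $\|V_t^{-1}Z_t\|$, and that of $\theta_t^p$ is no larger. Using (4) again, write
$$g_t(\tilde\theta_t)-g_t(\theta_\star^t)=\underbrace{g_t(\tilde\theta_t)-g_t(\theta_t^p)+N_t}_{u}+\underbrace{g_t(\theta_t^p)-g_t(\hat\theta_t)+Z_t}_{v}.$$
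We have just shown that $\|V_t^{-1}v\|\le2\|V_t^{-1}Z_t\|$. Since $\tilde\theta_t\in\mathcal E_t(\theta_t^p)$, we also have $\|u\|_{V_t^{-1}}\le\|u\|_{\widetilde V_t^{-1}}\le2\beta_t$.

By (3) with $j=t-1$, we can write $u+v=c_\mu M(\tilde\theta_t-\theta_\star^t)$, where $M=A/c_\mu+\lambda I\succeq V_t$. The prediction error is thus at most
$$k_\mu|\langle x,\tilde\theta_t-\theta_\star^t\rangle|=R_\mu\big|x^\top M^{-1}(u+v)\big|\le R_\mu\|x\|_{M^{-1}}\|u\|_{M^{-1}}+R_\mu L\,\|M^{-1}V_t\|\,\|V_t^{-1}v\|.$$
The first term is at most $b_t(x)$, because $M^{-1}\preceq V_t^{-1}$. The second is at most $\tau_t$, because Lemma 1 with $a=\lambda\kappa$ gives $\|M^{-1}V_t\|\le\kappa^q$. ∎

**Summing over the rounds.** On $E_t$, apply Lemma 4 at $x_\star^t$, then the rule of Step 2, then Lemma 4 at $x_t$:
$$\mu(\langle x_\star^t,\theta_\star^t\rangle)\le\mu(\langle x_t,\tilde\theta_t\rangle)+b_t(x_t)+\tau_t\le\mu(\langle x_t,\theta_\star^t\rangle)+2b_t(x_t)+2\tau_t.\tag{6}$$
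By Lemma 2, this holds for all $t\le T$ with probability at least $1-T\delta$. Lemma 3 bounds $\sum_t2\tau_t$ by the second term of (2).

For the bonuses, put $y_t=\|x_t\|^2_{V_t^{-1}}\le L^2/\lambda$. Since $V_{t+1}\succeq\gamma(V_t+x_tx_t^\top)$, we have $\det V_{t+1}\ge\gamma^d(1+y_t)\det V_t$. Therefore
$$\frac{\sum_{t\le T}y_t}{1+L^2/\lambda}\le\sum_{t\le T}\log(1+y_t)\le dT\log(1/\gamma)+\log\det(V_{T+1}/\lambda)\le d\Lambda_T.$$
The first step uses $\log(1+y)\ge y/(1+y)$, and the last uses AM–GM. By Cauchy–Schwarz, $\sum_t2b_t(x_t)\le4R_\mu\beta_T\sqrt{T\sum_ty_t}$. This proves (2).

For the rates, let $H=1/(1-\gamma)\le T$. If $H<2$, the trivial bound $R_T\le2k_\mu LST$ is already $\mathcal O(dT/\sqrt H)$. Otherwise $\log(1/\gamma)\le2/H$ and $\beta_T=\tilde{\mathcal O}(\sqrt d)$, so the first term of (2) is $\tilde{\mathcal O}(R_\mu dT/\sqrt H)$.

*(i)* Take $q=1/(2+2\log\kappa)$, so that $\kappa^{2q}\le e$. The second term of (2) is then $\tilde{\mathcal O}(R_\mu HB_T)$. For $H=(dT/B_T)^{2/3}$,
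$$dT/\sqrt H=HB_T=d^{2/3}B_T^{1/3}T^{2/3}.$$

*(ii)* Take $q=1/2$. The second term of (2) is then $\mathcal O(R_\mu H^2B_T)$. For $H=(\sqrt d\,T/B_T)^{2/5}$,
$$dT/\sqrt H=d^{9/10}B_T^{1/5}T^{4/5},\qquad H^2B_T=d^{2/5}B_T^{1/5}T^{4/5}.$$

This completes the proof of Theorem 1. ∎

**Remark 1 (The projection of Wang et al.).** Suppose instead that $\tilde\theta_t$ minimizes $\|g_t(\theta)-g_t(\hat\theta_t)\|_{V_t^{-1}}$ over $\Theta$. On $E_t$, identity (4) gives $\|g_t(\tilde\theta_t)-g_t(\theta_\star^t)\|_{V_t^{-1}}\le2\beta_t+2\|Z_t\|_{V_t^{-1}}$. Lemma 4 then holds with $\tau_t=2R_\mu L\lambda^{-1/2}\|Z_t\|_{V_t^{-1}}$.

The inequality $A^2\preceq aM$ from the proof of Lemma 1 gives directly $\|V_t^{-1/2}A_{t,j}\|\le k_\mu L\sqrt{H\gamma^{t-1-j}}$. Summing as in Lemma 3, the second term of (2) becomes $8R_\mu k_\mu L^2\lambda^{-1/2}H^{3/2}B_T$. Up to a constant, this is the drift term of Wang et al. (2023) without its factor $\sqrt d$.

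## Conclusion and future work

Both regret bounds of BVD-GLM-UCB follow from the usual optimistic argument and two uses of one matrix inequality. The shorter proof is also sharper in the dimension. The two terms in (ii) are no longer balanced, and the choice $H=(dT/B_T)^{2/5}$, when it lies in $(1,T]$, improves $d^{9/10}$ to $d^{4/5}$.

For general arm-sets, each use of Lemma 1 costs a factor $\sqrt\kappa$. The projection (P1) pays it twice and the projection of Remark 1 pays it once, which accounts for the exponents $4/5$ and $3/4$. We do not know whether BVD-GLM-UCB really incurs the second loss.

## Organization of the appendix

The proof of Theorem 1 does not use the appendix. Faury et al. (2021) restate their theorem in a finite-time form, with confidence $1-\delta$ and a free integer $D$. The two sections below cover these features.

- Appendix A obtains the rates with confidence $1-\delta$ and no rescaling of $\delta$.
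- Appendix B recovers the inequalities involving $D$.

## A. Keeping the original confidence level

The original proof asserts that all the events $E_t$ hold together with probability $1-\delta$, using the inequality refuted by Wu (2026). For the regret, it is enough that few of them fail.

**Proposition 1.** *For every $\delta\in(0,1]$, inequality (2) holds with probability at least $1-\delta$ after adding $\tilde{\mathcal O}(d\sqrt T+dT\sqrt{1-\gamma})$ to its right-hand side. In particular, (i) and (ii) hold with probability at least $1-\delta$.*

*Proof.* Fix $t$, and put $\rho^2=2\log(1/\delta)+d\log(1+m_t)$ and $h=1+\rho^2$. Let $\nu\in[0,\lambda m_t]$ be the smallest eigenvalue of $Q_t$. Consider the deterministic grid
$$\mathcal G=\{2^i\lambda:\ i\in\mathbb Z,\ 0\le i\le\log_2(1+m_t)\},$$
and let $\ell$ be its largest point not exceeding $\lambda+\nu/h$. Then $Q_t+\ell I\preceq(1+1/h)\widetilde V_t$ and $\nu/\ell\le2h$.

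If $E_t$ fails, then $\|U_t\|_{\widetilde V_t^{-1}}>\sigma\rho$, and so
$$\|U_t\|^2_{(Q_t+\ell I)^{-1}}\ge\frac{\sigma^2\rho^2}{1+1/h}\ge\sigma^2(\rho^2-1).$$
Apply AM–GM to the $d-1$ eigenvalues other than $\nu$, and use $\ell\ge\lambda$. This gives
$$\det(I+Q_t/\ell)\le(1+2h)\Big(1+\frac{dm_t}{d-1}\Big)^{d-1}\le3eh\,(1+m_t)^{d-1},$$
where the power is read as $1$ if $d=1$. Hence the failure of $E_t$ forces $Y_t(\ell)\ge\sqrt{1+m_t}/(e\delta\sqrt{3h})$. By (5) and Markov's inequality for $\sum_{\ell'\in\mathcal G}Y_t(\ell')$,
$$\mathbb P(E_t^c)\le\delta\pi_t,\qquad \pi_t:=e\,|\mathcal G|\sqrt{\frac{3h}{1+m_t}}.$$
By Markov's inequality again, with probability at least $1-\delta$ at most $\sum_{t\le T}\pi_t$ of the events $E_1,\dots,E_T$ fail.

The inequality $(1-y)^t\le1/(1+ty)$ at $y=1-\gamma^2$ gives
$$\frac1{m_t}\le\frac{\lambda d}{L^2}\Big(\frac1t+2(1-\gamma)\Big).$$
Since $h=\tilde{\mathcal O}(d)$, it follows that $\sum_{t\le T}\pi_t=\tilde{\mathcal O}(d\sqrt T+dT\sqrt{1-\gamma})$. Each failing round costs at most $2k_\mu LS$. The other rounds obey (6), and our bounds on the sums of the non-negative terms $b_t(x_t)$ and $\tau_t$ hold on every trajectory. ∎

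## B. The bounds with a window

Fix an integer $D\ge1$. The terms of $Z_t$ with $s<t-D$ contribute at most $2k_\mu L^2S\gamma^D/(\lambda(1-\gamma))$ to $\|V_t^{-1}Z_t\|$. The proof of Lemma 3, applied to the remaining terms, bounds their contribution by
$$k_\mu\kappa^q\sum_{j=\max(1,t-D)}^{t-1}\|\theta_\star^j-\theta_\star^{j+1}\|.$$
The second term of (2) may therefore be replaced, in Theorem 1 and in Proposition 1, by
$$\frac{8k_\mu L^3S}{\lambda}\,R_\mu\,\kappa^q\frac{\gamma^D}{1-\gamma}\,T+4k_\mu L\,R_\mu\,\kappa^{2q}DB_T.$$
Under Assumption 4, letting $q\to0$ gives the drift terms of Faury et al. (2021) with their constants. For general arm-sets, take $q=1/2$ and use
$$\sqrt\kappa\le1+\frac{L}{\sqrt{\lambda(1-\gamma)}},\qquad \kappa\le\frac{1+L^2/\lambda}{1-\gamma}.$$
This gives their general drift terms without the factor $\sqrt d$.
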